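# Eigenvector error across a covariance ensemble: the exact law and the transition at $n\asymp p^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a population covariance matrix of size $p$ be drawn from an ensemble with GOE local statistics, and let $r$ be the mean squared error of one sample eigenvector computed from $n$ Gaussian observations. Taylor, Restrepo and Meyer approximated the distribution of $r$ across the ensemble and predicted a density of order $1/(nr^2)$. We determine the limiting distribution of $r$ for every relative scaling of $n\ge p$. If $n/p^2\to\infty$, the rescaled error converges to an explicit series in independent gamma variables. If $n/p^2$ has a positive limit, $r$ converges to a universal critical law. If $n/p^2\to0$, the sample and population eigenvectors become orthogonal. We also find the exact constant in the $1/r^2$ law and show that it is cut off at $r=2-4/\pi$. The results hold for Laplacians of random $k$-regular graphs with any fixed $k\ge3$.

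*Keywords:* covariance matrix, empirical eigenvector, Wishart distribution, sine process, random regular graph.

## 1. Introduction

Principal component analysis uses the eigenvectors of a sample covariance matrix $\tilde{\mathbf C}$ in place of those of the population matrix $\mathbf C$. In high dimension the population eigenvalues are closely spaced, and the accuracy of this substitution varies greatly from one eigenvector to the next.

Let $\lambda_1\le\dots\le\lambda_p$ and $u_1,\dots,u_p$ be the eigenvalues and unit eigenvectors of $\mathbf C$. Let $\tilde u_1,\dots,\tilde u_p$ be the unit eigenvectors of $\tilde{\mathbf C}$, ordered in the same way and signed so that $\langle u_i,\tilde u_i\rangle\ge0$. Define
$$r_i=\mathbb E\big[\|u_i-\tilde u_i\|^2\,\big|\,\mathbf C\big],\qquad h_i=\sum_{j\ne i}\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)^2}.\tag{1.1}$$
For Gaussian data, fixed $p$ and large sample size $n$, the classical approximation is $r_i\approx h_i/n$ (Anderson, 2003, Theorem 13.5.1).

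Taylor, Restrepo & Meyer (2016) proposed to study $r_i$ when $\mathbf C$ is itself random, with eigengaps like those of the Gaussian orthogonal ensemble (GOE). Their density for $r_i$ rests on three approximations: $r_i$ is replaced by $h_i/n$, then $h_i$ is replaced by a function of the two adjacent gaps, and these gaps are given the law of a $3\times3$ GOE matrix. They argued that $n$ must be at least of order $p^2$ and left sufficiency open. We remove all three approximations.

Our first contribution is a limit theorem for $r_i$ itself. It shows that $r_i\approx h_i/n$ holds if and only if $n/p^2\to\infty$, and it identifies the limit when this fails. For these ensembles, perturbation bounds in operator norm (Koltchinskii & Lounici, 2016) require $n\gg p^3$. The relative bounds of Hauser et al. (2017) and Jirak & Wahl (2023) involve $\sum_{j\ne i}\lambda_j/|\lambda_i-\lambda_j|\asymp p\log p$, so they miss the threshold by at least a logarithmic factor. On the other side of the threshold, overlaps are known for $n\asymp p$ (Ledoit & Péché, 2011), and for additive noise that mixes polynomially many eigenvectors (Benigni, 2020).

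The closest result to our critical limit is that of Dinh, Le & Ho (2026). They treat a leading block of bounded size by showing that a Schur complement is nearly scalar. We use the same principle. In the bulk, however, no finite block is separated from the rest of the spectrum, and the limit involves infinitely many eigenvalues.

Our second contribution is the exact limiting law of $h_i$. Sierant et al. (2019) found the density of a related quantity, the GOE fidelity susceptibility (see also Poli et al., 2009). That quantity corresponds to the first-order error for a single data set, whereas $h_i$ corresponds to its conditional mean given $\mathbf C$. Our derivation adapts the decomposition of GOE singular values due to Bornemann & La Croix (2015). It passes through the trace of an inverse Laguerre matrix, whose limiting Laplace transform is related to Painlevé III (see Assiotis et al., 2020).

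Our third contribution concerns large errors. The exponent in the $1/r^2$ law comes from level repulsion, as Taylor et al. and Sierant et al. observed. We compute the constant and the next term. We then describe how the power law ends, which first-order perturbation theory cannot do.

Section 2 states the results, section 3 applies them to graph Laplacians, and section 4 discusses their scope. The proofs are in the appendices.

## 2. Main results

### 2.1 Model specification and assumptions

Let $\mathbf C$ be a random positive semidefinite $p\times p$ matrix. Given $\mathbf C$, let $\tilde{\mathbf C}$ be the average of the outer products of $n=n(p)\ge p$ independent $N(0,\mathbf C)$ vectors. We write $\mathrm{Sine}_1$ for the bulk limit of the GOE, scaled to unit intensity. Counting measures carry the vague topology, and $\Rightarrow$ denotes convergence in law.

**Assumption 2.1.** There is a constant $\Lambda$ with $\mathbb P(\lambda_p\le\Lambda)\to1$. There are a nondegenerate compact interval $I\subset(0,\infty)$ and a continuous function $\rho>0$ on $I$ such that $p^{-1}\mathbb E\,\#\{j:\lambda_j\in I\}\to\int_I\rho$.

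**Assumption 2.2.** For almost every $E\in I$,
$$\Xi_p^E:=\sum_j\delta_{p\rho(E)(\lambda_j-E)}\Rightarrow\mathrm{Sine}_1 .$$

We choose $i$ uniformly from $\{1,\dots,p\}$, independently of everything else, and condition on $\lambda_i\in I$. The relevant noise level is
$$t_i=\frac{[p\lambda_i\rho(\lambda_i)]^2}{n}.\tag{2.1}$$
Let $\lambda$ have density proportional to $\rho$ on $I$. Let $\Xi$, independent of $\lambda$, be the Palm version of $\mathrm{Sine}_1$, that is, the process seen from one of its points.

A *configuration* is a nondecreasing sequence $x=(x_j)$, indexed by an interval of integers containing $0$, with $x_0=0$. We regard $\Xi$ as a configuration. Let $s_1\le s_2\le\cdots$ be the numbers $|x_j|$, $j\ne0$, in increasing order, and put
$$J_K=\{j:|x_j|\le K\},\qquad M(x)=\sup_{K\ge1}\frac{|J_K|}{K^{33/32}},\qquad H(x)=\sum_{j\ne0}\frac1{x_j^2}.$$
Call $x$ *regular* if it is indexed by $\mathbb Z$, $s_1>0$ and $M(x)<\infty$. Almost surely $\Xi$ is regular (Appendix A.3). We write $H=H(\Xi)$.

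To define the critical law, let $G$ be an infinite symmetric array of centered Gaussian variables, independent up to symmetry, with variance $1$ off the diagonal and $2$ on it. Restrict $\operatorname{diag}(x)+\sqrt t\,G$ to $J_K$ and label its eigenvalues increasingly by the elements of $J_K$. Let $v^K$ be the unit eigenvector with label $0$, and set
$$R_t(x)=\lim_{K=2^k\to\infty}\mathbb E\big[\,2-2|v^K(0)|\,\big].\tag{2.2}$$
The expectation is over $G$ only.

### 2.2 Main result 1: Limit of the eigenvector error for large $p$

**Theorem 1.** *For regular $x$ and $t>0$, the limit (2.2) exists and lies in $(0,2)$. Under Assumptions 2.1 and 2.2,*
$$\Big(\lambda_i,\ \frac{h_i}{[p\lambda_i\rho(\lambda_i)]^2}\Big)\Rightarrow(\lambda,H),\tag{2.3}$$
*and the following hold as $p\to\infty$.*

*(a) If $n/p^2\to\infty$, then $nr_i/h_i\to1$ in probability, and $(\lambda_i,r_i/t_i)\Rightarrow(\lambda,H)$.*

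*(b) If $n/p^2\to\theta\in(0,\infty)$, then $(\lambda_i,r_i)\Rightarrow(\lambda,R_t(\Xi))$ with $t=\lambda^2\rho(\lambda)^2/\theta$.*

*(c) If $n/p^2\to0$, then $r_i\to2$ in probability.*

Passing to subsequences shows that $r_i\to0$ in probability if and only if $n/p^2\to\infty$. The same condition is necessary for $nr_i/h_i\to1$, because $r_i\le2$ while $H$ is unbounded.

### 2.3 Main result 2: Exact distribution of $h_i$ across the ensemble

**Theorem 2.** *Let $\gamma_1,\gamma_{5/2},\gamma_{7/2},\dots$ be independent, where $\gamma_a$ has density $z^{a-1}e^{-z}/\Gamma(a)$ on $(0,\infty)$. Then*
$$H\overset{d}{=}\frac{\pi^2}{4}\left(\frac1{\gamma_1\gamma_{5/2}}+\frac2{\gamma_{5/2}\gamma_{7/2}}+\frac2{\gamma_{7/2}\gamma_{9/2}}+\cdots\right).\tag{2.4}$$
*Consequently, with*
$$U=\frac{\pi^2}{4\gamma_{5/2}},\qquad V=\frac{\pi^2}2\sum_{k\ge1}\frac1{\gamma_{k+3/2}\gamma_{k+5/2}},$$
*the density of $H$ is*
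$$f_H(h)=\mathbb E\left[\frac{U}{(h-V)^2}\,e^{-U/(h-V)};\ V<h\right].\tag{2.5}$$

The law can therefore be sampled without diagonalizing a matrix. The terms of $V$ with $k>k_0$ have total mean $\pi^2/(2k_0+3)$.

### 2.4 Main result 3: The power law and its cutoff

Let $\zeta$ be a complex variable with independent standard normal real and imaginary parts. Taking $\arg\in(-\pi,\pi]$, define
$$\phi(s)=2-2\,\mathbb E\cos\big(\tfrac12\arg(s+2\zeta)\big),\qquad s\ge0.\tag{2.6}$$
This function decreases strictly from $y_*=2-4/\pi$ to $0$. Its inverse $\psi$ satisfies $\psi(y)^2\sim1/y$ as $y\to0$ (Appendix C).

**Theorem 3.** *(a) As $h\to\infty$,*
$$f_H(h)=\frac{\pi^2}{6h^2}+\frac{7\pi^4}{60h^3}+O(h^{-10/3}).\tag{2.7}$$

*(b) Fix $y_0<y_*$. If $t\to0$, and $y=y(t)\le y_0$ satisfies $y/t\to\infty$, then*
$$\mathbb P\big(R_t(\Xi)>y\big)\sim\frac{\pi^2}6\,t\,\psi(y)^2.\tag{2.8}$$
*Moreover, $\mathbb P(R_t(\Xi)\ge y_*)=o(t)$.*

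*(c) As $t\to0$, $\ \mathbb E R_t(\Xi)\sim\frac{\pi^2}6\,t\log(1/t)$.*

For $t\ll y\ll1$, (2.8) is the tail of the density $\pi^2[p\lambda\rho(\lambda)]^2/(6nr^2)$. For $y$ of order one it departs from this power law, and the leading term vanishes at $y_*$. By (c), the ensemble mean of the error exceeds its typical size by a logarithmic factor. The first-order limit $tH$ would give an infinite mean.

## 3. Application of the main results

### 3.1 Laplacians of $k$-regular graphs

Fix $k\ge3$, and let $\mathbf C$ be the Laplacian of a uniformly random simple $k$-regular graph on $p$ vertices, with $kp$ even. Its eigenvalues lie in $[0,2k]$. By McKay (1981), Assumption 2.1 holds with
$$\rho(\lambda)=\frac{k\sqrt{4(k-1)-(\lambda-k)^2}}{2\pi\lambda(2k-\lambda)}$$
on every compact interval $I$ inside $\{|\lambda-k|<2\sqrt{k-1}\}$.

He, Huang & Wang (2026, Theorem 1.1), and independently OpenAI (2026), proved that the rescaled adjacency eigenvalues converge in law to $\mathrm{Sine}_1$ at every fixed energy in $(-2\sqrt{k-1},2\sqrt{k-1})$. Since $\mathrm{Sine}_1$ is invariant under reflection, Assumption 2.2 holds. Our results thus apply unconditionally to this ensemble.

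At $\lambda=k$ the noise level is $t=(k-1)p^2/(\pi^2n)$. Taylor et al. simulated $k=20$ and $p=1000$, and found that $h_i/n$ described the error at $n=10^{10}$ but not at $n=10^7$. These sample sizes give $t\approx2\times10^{-4}$ and $t\approx0.2$, in line with parts (a) and (b) of Theorem 1.

### 3.2 Comparison with the surmise

At unit mean spacing, the surmise used by Taylor et al. gives each adjacent gap a density asymptotic to
$$\frac{3^7s}{32\pi^3}\int_0^\infty z^2e^{-9z^2/(4\pi)}\,dz=\frac{81}{16\pi}\,s\qquad(s\to0).$$
Their approximation to $H$ therefore exceeds $h$ with probability asymptotic to $81/(16\pi h)$. The exact constant is $\pi^2/6=1.644\ldots$, against $81/(16\pi)=1.611\ldots$. Their distribution is thus not the limiting one, although its tail is accurate to about two percent.

## 4. Discussion

The GOE assumption serves only to identify the limiting configuration and to control $M$. The argument of Appendix A.4 treats deterministic spectra, so it also applies to other local limits.

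The results have three limitations. The observations are Gaussian. The eigenvalue is sampled from an interval rather than conditioned to equal a given number, although the joint limits keep track of its position. Finally, Theorem 3(b,c) concerns the limit in which $p\to\infty$ first and $n/p^2\to\infty$ afterwards. A simultaneous limit would require information about gaps much smaller than $1/p$, which Assumption 2.2 does not provide.

We do not know a closed form for the law of $R_t(\Xi)$ at fixed $t$.

## Appendix A. Derivation of main result 1

Throughout the appendices, $K$ and $L$ range over $1,2,4,\dots$. Constants $C$ may depend on $\Lambda$, $I$ and $\rho$. The $L^q$ norm of a random variable, or of the operator norm of a random matrix, is written $\|\cdot\|_q$. Scalars stand for multiples of the identity, vectors are extended by zero, and $\operatorname{dist}(u,v)=\min_\pm\|u\pm v\|$.

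### A.1 Two matrix models

Both models have the form $S=X+\sqrt t\,G$ with $X=\operatorname{diag}(x)$.

In the *Gaussian model*, $G$ is as in section 2.1, and we put $\Omega=1$.

In the *Wishart model*, we fix $\mathbf C$ and $i$ with $\lambda_p\le\Lambda$ and $\lambda_i\in I$. We take $t=t_i$ and
$$x_j=p\rho(\lambda_i)(\lambda_{i+j}-\lambda_i),\qquad\Omega=\operatorname{diag}\big(\sqrt{\lambda_{i+j}/\lambda_i}\big),\qquad G=\sqrt n\,\Omega(n^{-1}ZZ^T-1)\Omega,$$
where $Z$ is a $p\times n$ standard Gaussian matrix. Then $S$ represents $p\rho(\lambda_i)(\tilde{\mathbf C}-\lambda_i)$ in the eigenbasis of $\mathbf C$, and $u_i$ is the coordinate vector $e_0$.

Let $S_K$ be the restriction of $S$ to $J_K$, with ordered eigenvalues $\mu^K_l$, $l\in J_K$. Let $v^K$ be a unit eigenvector for $\mu_0^K$, and let
$$g_K=\min\Big(1,\ \min_{l\ne0}|\mu_l^K-\mu_0^K|\Big).$$
In the Wishart model, $v^L=\pm\tilde u_i$ for large $L$. The following estimate is proved in Appendix D.

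**Proposition A.1.** *In either model, suppose $M=M(x)<\infty$. There are deterministic numbers $\sigma_{K,L}$ and a random variable $\xi$, with $\|\xi\|_q\le C_qM$ for all $q<\infty$, such that the following holds. Put $\varepsilon_K=\sqrt t\,\xi K^{-1/32}$ and let $L\ge K$. If $\varepsilon_K\le c_0$, where $c_0>0$ is an absolute constant, and $|x_l|\le K^{5/8}/2$, then:*

*(i) $|\mu_l^L+\sigma_{K,L}-\mu_l^K|\le C\varepsilon_K^2$.*

*(ii) Each unit eigenvector of $S_L$ for $\mu_l^L$ is within $C\varepsilon_K$ of a vector $y$, supported in $J_K$, with $\|(S_K-\mu_l^K)y\|\le C\varepsilon_K^2$.*

*Without any smallness condition,*
$$\operatorname{dist}(v^K,v^L)^2\le\frac{C\varepsilon_K^2}{g_K},\tag{A.1}$$
$$\operatorname{dist}(e_0,v^L)^2\le\frac{Ct\xi^2}{\min(1,s_1)^2}.\tag{A.2}$$

### A.2 Existence of the critical law

Consider the Gaussian model with regular $x$. By (i), $g_L$ converges almost surely to some $g_\infty$. We claim that $g_\infty>0$ almost surely.

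We use Minami's lemma (Minami, 1996; Graf & Vaghi, 2007). Suppose $S'$ is a fixed real symmetric matrix plus a diagonal matrix with i.i.d. entries of density at most $\varrho$. Then, for $\operatorname{Im}z>0$, each $2\times2$ principal minor of $\operatorname{Im}(S'-z)^{-1}$ has expectation at most $\pi^2\varrho^2$. After conditioning on the off-diagonal entries, this applies to $S_L$ with $\varrho=(4\pi t)^{-1/2}$.

Fix $K$ with $|x_{\pm1}|\le K^{5/8}/2$, and let $\mathcal E_K=\{\varepsilon_K\le c_1\}$ for a small constant $c_1$. On $\mathcal E_K$, statement (i) and Weyl's inequality, with the norm bound in (D.1), place $\mu_{-1}^L,\mu_0^L,\mu_1^L$ in the deterministic interval $[-K,K]-\sigma_{K,L}$. By (ii), each of their eigenvectors has norm at most $1/2$ outside $J_K$.

Cover this interval by a grid of mesh $\delta<1/2$ with at most $3K/\delta$ points. If $g_L<\delta$, two of the three eigenvalues lie within $\delta$ of one grid point $a$. For their eigenvectors $v,v'$,
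$$\operatorname{Im}(S_L-a-\mathrm i\delta)^{-1}\ge\frac{vv^T+v'v'^T}{2\delta}.$$
The restrictions of $v,v'$ to $J_K$ have Gram matrix at least $1/2$. The restriction of the left side to $J_K$ therefore has two eigenvalues of size at least $1/(4\delta)$, so its $2\times2$ principal minors sum to at least $1/(16\delta^2)$. Markov's inequality and a union bound give
$$\mathbb P(\mathcal E_K,\ g_L<\delta)\le CK|J_K|^2\,\delta/t .$$
Letting $L\to\infty$, then $\delta\to0$, then $K\to\infty$ proves the claim.

By (A.1), $v^K$ now converges almost surely, up to sign, to a unit vector $v^\infty\in\ell^2(\mathbb Z)$. Hence (2.2) exists and equals $\mathbb E\operatorname{dist}(e_0,v^\infty)^2$.

Next take $K$ with $|J_K|\ge2$ and replace $x_j$ by $0$ for $j\in J_K$. This shifts finitely many independent Gaussian entries, so the new law of $S$ is equivalent to the old one. The new law is invariant under rotations of $\mathbb R^{J_K}$. Under both laws, therefore, almost surely either $v^\infty$ vanishes on $J_K$ or $0<|v^\infty(0)|<1$. Letting $K\to\infty$ gives $0<R_t(x)<2$.

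### A.3 The spectrum seen from $\lambda_i$

The process $\mathrm{Sine}_1$ is simple and stationary, and each of its correlation functions is bounded. Thus $\Xi$ is doubly infinite and $\mathbb E|J_K|^4\le CK^4$. Summing over dyadic $K$ gives
$$\mathbb E M(\Xi)^4<\infty.\tag{A.3}$$
In particular $\Xi$ is almost surely regular. Also, almost surely none of its points has modulus equal to a power of two.

**Lemma A.2.** *We have $(\lambda_i,\Xi_p^{\lambda_i})\Rightarrow(\lambda,\Xi)$, and $M(\Xi_p^{\lambda_i})$ is tight.*

*Proof.* Let $F$ be continuous with values in $[0,1]$, and put
$$Y_p(E)=\sum_{j:\lambda_j\in I}F(\lambda_j,\Xi_p^{\lambda_j})\,\mathbf 1\{p\rho(E)|\lambda_j-E|<1/2\}.$$
In each term, $\Xi_p^{\lambda_j}$ is obtained by recentering $\Xi_p^E$ at one of its points and dilating by $\rho(\lambda_j)/\rho(E)\to1$. For almost every $E$, then, $Y_p(E)$ converges in law to the sum of $F(E,\cdot)$ over the recenterings of $\mathrm{Sine}_1$ at its points in $(-1/2,1/2)$. By the definition of the Palm measure, this sum has mean $\mathbb EF(E,\Xi)$.

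Uniform continuity of $\rho$ gives
$$\int_I\rho\,Y_p\,dE\le\frac{1+o(1)}p\sum_{\lambda_j\in I}F(\lambda_j,\Xi_p^{\lambda_j}).$$
By Fatou's lemma,
$$\liminf_p\ \frac1p\,\mathbb E\sum_{\lambda_j\in I}F(\lambda_j,\Xi_p^{\lambda_j})\ge\int_I\mathbb EF(E,\Xi)\,\rho(E)\,dE .$$
The same holds for $1-F$, and the total masses converge by Assumption 2.1. This proves the convergence.

For tightness, note that $\int_I\Xi_p^E([-K,K])\,dE\le2K/\min\rho$. A dyadic sum gives $\int_IM(\Xi_p^E)\,dE\le C$, where $M$ is defined for any counting measure by the same formula. Let
$$I_j=\{E\in I:|E-\lambda_j|\le1/(p\max\rho)\}.$$
For $\lambda_j\in I$ we have $|I_j|\ge1/(Cp)$, and $M(\Xi_p^{\lambda_j})\le CM(\Xi_p^E)$ for $E\in I_j$. The intervals $I_j$ for which $\Xi_p^{\lambda_j}([-2,2])\le a$ cover each point at most $a$ times. Hence
$$\frac1p\sum_{\lambda_j\in I}M(\Xi_p^{\lambda_j})\,\mathbf 1\{\Xi_p^{\lambda_j}([-2,2])\le a\}\le Ca .$$
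The variable $\Xi_p^{\lambda_i}([-2,2])$ is tight by the first part. Markov's inequality completes the proof. ∎

### A.4 The three regimes

When $\lambda_i$ is simple, $r_i$, $h_i$ and $t_i$ are functions of $(\lambda_i,\Xi_p^{\lambda_i})$. By Lemma A.2 and Skorokhod's representation along subsequences, it suffices to treat deterministic Wishart models with these properties:

- $\lambda_i$ converges and $\sup_pM(x^{(p)})<\infty$;
- $x^{(p)}$ converges coordinatewise to a regular $x$ in which no $|x_j|$ is a power of two.

For fixed $K$, the set $J_K$ is then eventually constant. On it $\Omega\to1$, and $G$ converges in law to the Gaussian array by the central limit theorem.

We have
$$\frac{h_i}{nt_i}=\sum_{j\ne0}\frac{\Omega_{jj}^2}{(x_j^{(p)})^2},$$
and the terms outside $J_K$ contribute at most $CMK^{-31/32}$. Thus $h_i/(nt_i)\to H(x)$, which proves (2.3).

*(a) Suppose $t_i\to0$.* First-order perturbation theory in fixed dimension gives
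$$t_i^{-1}\operatorname{dist}(e_0,v^K)^2\Rightarrow\sum_{j\in J_K\setminus\{0\}}\frac{G_{0j}^2}{x_j^2},$$
and $g_K\to\min(1,s_1)$ in probability. By (A.1), $t_i^{-1}\operatorname{dist}(v^K,\tilde u_i)^2$ tends to zero in probability as $p\to\infty$ and then $K\to\infty$. Hence
$$t_i^{-1}\|u_i-\tilde u_i\|^2\Rightarrow\sum_{j\ne0}\frac{G_{0j}^2}{x_j^2}.$$
The left side is bounded in $L^2$ by (A.2). Taking expectations gives $r_i/t_i\to H(x)$.

*(b) Suppose $t_i\to t\in(0,\infty)$.* The Gaussian matrix $S_K$ almost surely has simple spectrum. So $(|v^K(0)|,g_K)$ converges in law to its counterpart in the Gaussian model. Since $g_\infty>0$, the right side of (A.1) tends to zero in probability as $p\to\infty$ and then $K\to\infty$. Distances are bounded, so $r_i\to R_t(x)$.

*(c) Suppose $t_i\to\infty$.* Let $\mathbf C'$ be obtained by replacing $\lambda_{i+j}$ with $\lambda_i$ for $j\in J_K$. For large $p$, the relative entropy of the sample under $\mathbf C$ with respect to $\mathbf C'$ is
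$$\frac n2\sum_{j\in J_K}\big(\Omega_{jj}^2-1-\log\Omega_{jj}^2\big)\le\frac n2\sum_{j\in J_K}(\Omega_{jj}^2-1)^2\le\frac{K^2|J_K|}{2t_i}\to0 .$$
Under $\mathbf C'$, rotation invariance gives $\mathbb E\langle u_i,\tilde u_i\rangle^2\le1/|J_K|$. By Pinsker's inequality, the same bound holds under $\mathbf C$ up to $o(1)$. Letting $K\to\infty$ gives $r_i\to2$. ∎

## Appendix B. Derivation of main result 2

Write $\Delta$ for the Vandermonde product. Condition a GOE matrix of size $2m+2$ to have an eigenvalue at $0$. Its other eigenvalues $y_1,\dots,y_{2m+1}$ have density proportional to
$$|\Delta(y)|\prod_j|y_j|e^{-y_j^2/2}.$$
We compute the law of $\sum_jy_j^{-2}$ exactly and then let $m\to\infty$.

### B.1 Even and odd moduli

This step follows Bornemann & La Croix (2015), with the extra weight $\prod|y_j|$. The change of variables is of the type used by Forrester & Rains (2002).

Let $z_1<\dots<z_{2m+1}$ be the moduli of the $y_j$. For signs $\epsilon_k$, the sign of $\Delta(\epsilon_1z_1,\epsilon_2z_2,\dots)$ is $\prod_k\epsilon_k^{k-1}$. By multilinearity,
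$$\sum_\epsilon|\Delta(\epsilon z)|=2^{2m+1}\det\big[z_k^{l-1}\mathbf 1\{k\equiv l\bmod2\}\big]_{k,l}.$$
This determinant factors according to parity. Put $a_j=z_{2j+1}^2$ for $0\le j\le m$ and $b_j=z_{2j}^2$ for $1\le j\le m$. On $0<a_0<b_1<\dots<b_m<a_m$, their density is proportional to
$$\Delta(a)\Delta(b)\prod_{j=1}^mb_j^{1/2}\;e^{-(\sum a_j+\sum b_j)/2}.$$

Set $b_0=0$ and define $w_0,\dots,w_m$ by
$$\prod_{j=0}^m\frac{z-a_j}{z-b_j}=1-\sum_{j=0}^m\frac{w_j}{z-b_j}.\tag{B.1}$$
For fixed $b$, this is a bijection from the interlacing region onto $(0,\infty)^{m+1}$, and $\sum w_j=\sum a_j-\sum b_j$. The residue formula for $w_j$ gives $\partial w_j/\partial a_k=w_j/(a_k-b_j)$. By Cauchy's determinant, the Jacobian has modulus $\Delta(a)/\Delta(b_0,\dots,b_m)$. The density of $(b,w)$ is therefore proportional to
$$\Delta(b)^2\prod_{j=1}^mb_j^{3/2}e^{-b_j}\ \prod_{j=0}^me^{-w_j/2}.\tag{B.2}$$
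In particular, the $w_j/2$ are standard exponential variables, independent of each other and of $b$.

Multiply (B.1) by $z$ and take the logarithmic derivative at $0$. This gives
$$\sum_jy_j^{-2}=2\sum_{j=1}^m\frac1{b_j}+\frac1{w_0}\Big(1+\sum_{j=1}^m\frac{w_j}{b_j}\Big).\tag{B.3}$$
The right side of (B.1) is increasing on $(0,b_1)$. For $z$ in this interval, $a_0>z$ therefore holds exactly when $w_0>z+z\sum_{j\ge1}w_j/(b_j-z)$. Integrating over $w$ gives, for all $z>0$,
$$\mathbb P(a_0>z\mid b)=e^{-z/2}\prod_{j=1}^m(1-z/b_j)_+ .\tag{B.4}$$

### B.2 A recursion for the inverse trace

For $\alpha>0$, let $\mathcal L(m,\alpha)$ be the law on positive definite Hermitian $m\times m$ matrices with density proportional to $(\det W)^\alpha e^{-\operatorname{tr}W}$. By (B.2), $b$ is distributed as the spectrum of $W\sim\mathcal L(m,3/2)$.

As in the Bartlett decomposition, write
$$W=\begin{pmatrix}\gamma+\|f\|^2&f^*W'^{1/2}\\ W'^{1/2}f&W'\end{pmatrix}.$$
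The Jacobian is $\det W'$, and $\det W=\gamma\det W'$. Under $\mathcal L(m,\alpha)$, the three components are thus independent: $\gamma$ is gamma with shape $\alpha+1$, $f$ is a standard complex Gaussian vector, and $W'\sim\mathcal L(m-1,\alpha+1)$. Block inversion gives
$$(W^{-1})_{11}=\frac1\gamma,\qquad\operatorname{tr}W^{-1}=\operatorname{tr}W'^{-1}+\frac{1+f^*W'^{-1}f}{\gamma}.$$

Let $\Gamma_1,\Gamma_2,\dots$ be further independent gamma variables with shapes $1,2,\dots$, and let $\Gamma_0=0$. By unitary invariance, $f^*W'^{-1}f$ may be replaced by $\Gamma_{m-1}(W'^{-1})_{11}$ without changing its joint law with $\operatorname{tr}W'^{-1}$. Induction on $m$ gives $\mathbb E\operatorname{tr}W^{-1}=m/\alpha$ and
$$\big((W^{-1})_{11},\ \operatorname{tr}W^{-1}\big)\overset d=\left(\frac1{\gamma_{\alpha+1}},\ \sum_{k=1}^m\frac1{\gamma_{\alpha+k}}\Big(1+\frac{\Gamma_{m-k}}{\gamma_{\alpha+k+1}}\Big)\right).\tag{B.5}$$
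The same invariance turns (B.3) into
$$\sum_jy_j^{-2}\overset d=2\operatorname{tr}W^{-1}+\frac{\frac12+\Gamma_m(W^{-1})_{11}}{\gamma_1},\qquad W\sim\mathcal L(m,3/2),\tag{B.6}$$
where $W$, $\Gamma_m$ and $\gamma_1$ are independent.

### B.3 The limit $m\to\infty$

The GOE eigenvalue density at $0$ is asymptotic to $\kappa_m=2\sqrt m/\pi$. After scaling by $\kappa_m$, the GOE correlation functions converge locally uniformly to those of $\mathrm{Sine}_1$, which are Pfaffians of a bounded kernel (Forrester, 2010, Chapter 7). By Hadamard's inequality, the $k$th limiting function is at most $(Ck)^{k/2}$, so the method of moments applies. Placing one argument at $0$ gives
$$\delta_0+\sum_j\delta_{\kappa_my_j}\Rightarrow\Xi .$$

To control distant points, delete the first $k$ rows and columns of $W$. What remains has law $\mathcal L(m-k,k+3/2)$. Cauchy interlacing gives
$$\mathbb E\sum_{j>2k+1}(\kappa_mz_j)^{-2}\le\frac2{\kappa_m^2}\,\mathbb E\sum_{j>k}\frac1{b_j}\le\frac{\pi^2}{2k+3}.\tag{B.7}$$
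Hence $\kappa_m^{-2}\sum_jy_j^{-2}\Rightarrow H$.

Now multiply (B.5) and (B.6) by $\kappa_m^{-2}=\pi^2/(4m)$. The quantity $\mathbb E|\Gamma_{m-k}/m-1|$ is at most $2$ and tends to $0$ for each $k$. Since $\mathbb E\gamma_a^{-1}=1/(a-1)$, dominated convergence shows that the scaled sum in (B.5) tends to $V/2$ in $L^1$. Thus $H\overset d=V+U/\gamma_1$, which is (2.4). Conditioning on $(U,V)$ gives (2.5). ∎

We record a consequence for Appendix C. For $\Xi$, let $\mathcal F$ be the $\sigma$-field generated by $s_2,s_4,\dots$, and put $T=\sum_js_{2j}^{-2}$. Test (B.4), with $z=s^2/\kappa_m^2$, against bounded continuous functions of finitely many $\kappa_m^2b_j$. Using (B.7) to control the product, we obtain in the limit
$$\mathbb P(s_1>s\mid\mathcal F)=\prod_{j\ge1}\big(1-s^2/s_{2j}^2\big)_+,\qquad T\overset d=V/2.\tag{B.8}$$

## Appendix C. Derivation of main result 3

### C.1 The tail of $f_H$

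Minkowski's inequality shows that $U,V\in L^q$ for $q<5/2$. Weighting by $U^{-1}$ changes the shape of $\gamma_{5/2}$ to $7/2$, so $\mathbb E[U^{-1}V^{10/3}]<\infty$ as well.

Put $u=U/h$ and $v=V/h$. Then $h^2f_H(h)=\mathbb E[U\Phi]$, where
$$\Phi=(1-v)^{-2}e^{-u/(1-v)}\mathbf 1\{v<1\}.$$
For $v\le1/2$, Taylor's theorem and the boundedness of $\Phi$ give $|\Phi-1-2v+u|\le C(u+v)^{4/3}$. For $v>1/2$, we have $\Phi\le u^{-2}$ and $|1+2v-u|\le C(u+v)^{4/3}$. Hence
$$\left|f_H(h)-\frac{\mathbb EU}{h^2}-\frac{\mathbb E[2UV-U^2]}{h^3}\right|\le\frac{C\,\mathbb E(U+V)^{7/3}}{h^{10/3}}+\mathbb E[U^{-1};V>h/2]=O(h^{-10/3}).$$
Finally,
$$\mathbb EU=\frac{\pi^2}6,\qquad\mathbb EU^2=\frac{\pi^4}{12},\qquad\mathbb E[UV]=\frac{\pi^4}8\Big(\frac43\cdot\frac25+\frac23\cdot\frac25\Big)=\frac{\pi^4}{10}.$$
This proves (a).

### C.2 A close pair of eigenvalues

For almost every $\zeta$, $|\arg(s+2\zeta)|$ is continuous and strictly decreasing in $s$, so the same is true of $\phi$. At $s=0$ the argument is uniform, which gives $\phi(0)=y_*$. Moreover $s|\arg(s+2\zeta)|\le2\pi|\zeta|$, and $s\arg(s+2\zeta)\to2\operatorname{Im}\zeta$ as $s\to\infty$. Dominated convergence gives $s^2\phi(s)\to1$.

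Let $x$ be regular, and let $\ell$ be the largest integer power of $2$ not exceeding $\min(1,s_2/2)$. We claim that, if $\delta=\max(s_1,\sqrt t)\le\ell$, then
$$\left|\sqrt{R_t(x)/\phi(s_1/\sqrt t)}-1\right|\le CM(x)\,\ell^{-1}\sqrt\delta.\tag{C.1}$$

Indeed, $R_t(x)=R_{t/\ell^2}(x/\ell)$ and $M(x/\ell)\le M(x)$. In the rescaled model, $S_1$ is a $2\times2$ matrix. For a variable $\zeta$ distributed as in (2.6), its eigengap is $|s_1+2\sqrt t\,\zeta|/\ell$, and the angle between $e_0$ and $\pm v^1$ is $\frac12|\arg(s_1+2\sqrt t\,\zeta)|$. It follows that
$$\mathbb E\operatorname{dist}(e_0,v^1)^2=\phi(s_1/\sqrt t)\asymp t/\delta^2,\qquad\|1/g_1\|_{3/2}\le C/\delta .$$
The second bound uses the local integrability of $|z|^{-3/2}$ in the plane. By (A.1) and Hölder's inequality,
$$\mathbb E\operatorname{dist}(v^1,v^\infty)^2\le\frac{CM^2t}{\ell^2\delta}.$$
The triangle inequality in $L^2$ gives (C.1).

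### C.3 The cutoff and the mean

Write $R_t=R_t(\Xi)$. By (B.8),
$$\mathbb P(s_1\le s\mid\mathcal F)\le Ts^2,\qquad\mathbb P(s_1\le s\mid\mathcal F)\sim Ts^2\quad(s\to0),\tag{C.2}$$
with $\mathbb ET=\pi^2/6$ and $T\in L^2$. For every real $z\ge1$, the number $2+2\#\{j:s_{2j}\le z\}$ lies between $|J_z|$ and $2|J_z|$. So there is an $\mathcal F$-measurable $M_*$ with $M(\Xi)\le M_*\le2M(\Xi)$.

Put $a=\sqrt t\,\psi(y)$. Under the hypotheses of (b), $a^2\asymp t/y\to0$. By (A.2), the event $R_t>y$ forces $\min(1,s_1)\le C_1M_*a$, where $C_1\ge2$ depends on $y_0$. Thus
$$a^{-2}\,\mathbb P(R_t>y\mid\mathcal F)\le C_1^2M_*^2(1+T).$$
The right side is integrable by (A.3) and the Cauchy–Schwarz inequality.

Now condition on $\mathcal F$, which fixes $M_*$ and $\ell$. By (C.1), $R_t=(1+o(1))\phi(s_1/\sqrt t)$ uniformly on $\{s_1\le C_1M_*a\}$. Since $\psi$ is continuous and $\psi(y)\sim y^{-1/2}$ at $0$, we have $\psi((1+o(1))y)\sim\psi(y)$ uniformly on $(0,y_0]$. The event $\{R_t>y\}$ therefore lies between two events of the form $\{s_1<(1\pm o(1))a\}$.

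By (C.2), $a^{-2}\mathbb P(R_t>y\mid\mathcal F)\to T$. Dominated convergence proves (2.8). Letting $y_0\uparrow y_*$, so that $\psi(y_0)\to0$, gives the last assertion of (b).

For (c), write $\mathbb ER_t=\int_0^2\mathbb P(R_t>y)\,dy$ and put $y_1=t\sqrt{\log(1/t)}$. The ranges $y<y_1$ and $y>1/2$ contribute $O(y_1)$. Since $y(t)$ was arbitrary in (b), (2.8) holds uniformly on $[y_1,1/2]$. Finally, $\int_{y_1}^{1/2}\psi(y)^2\,dy\sim\log(1/t)$. ∎

## Appendix D. Reduction to nearby eigenvalues

We prove Proposition A.1 by doubling the window repeatedly. At each step, the new coordinates act on the central eigenvectors almost as a scalar shift, and a scalar shift does not rotate eigenvectors.

Decompose $J_{2K}$ into $J_K$ and its complement, and write
$$S_{2K}=\begin{pmatrix}A&B^T\\B&D\end{pmatrix},\qquad A=S_K .$$
Let $X_A,X_D,\Omega_D$ be the corresponding diagonal blocks. Let $P$ be the coordinate projection onto $\{j:|x_j|\le K^{3/4}\}$. Put
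$$\Theta=\Omega_D^2X_D^{-1},\qquad\sigma_K=t\operatorname{tr}\Theta,\qquad\sigma_{K,L}=\sum_{K\le K'<L}\sigma_{K'},$$
where the sum runs over powers of two. If $J_{2K}=J_K$, then $\sigma_K=0$ and the step is trivial.

### D.1 Probabilistic estimates

**Lemma D.1.** *There is a random variable $\xi$ with $\|\xi\|_q\le C_qM$ such that, for all $K$,*
$$\sqrt t\,\|G_{2K}\|\le\varepsilon_KK^{9/16},\qquad|\sigma_K|\le\varepsilon_K^2K^{1/8},\qquad\|P(B^TX_D^{-1}B-\sigma_K)P\|\le\varepsilon_K^2.\tag{D.1}$$

*Proof.* Let $Y$ be a standard Gaussian matrix with $d$ columns, and let $\Theta'$ be deterministic and diagonal. Then
$$\|Y^T\Theta'Y-\operatorname{tr}\Theta'\|_q\le C_q\big(\|\Theta'\|_{\rm HS}\sqrt d+\|\Theta'\|\,d\big).\tag{D.2}$$
This follows from Bernstein's inequality for each quadratic form and a $1/4$-net of at most $9^d$ unit vectors (Vershynin, 2018, Chapters 2 and 4).

The net argument also bounds the $L^q$ norm of a $d\times d$ GOE matrix by $C_q\sqrt d$. In the Wishart model the same bound follows from (D.2) with $\Theta'=n^{-1/2}$, since $d\le n$ and $\|\Omega\|\le C$. In both models, therefore,
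$$\|G_{2K}\|_q\le C_q\sqrt M\,K^{33/64}.\tag{D.3}$$
The definition of $M$ gives $d:=\operatorname{rank}P\le MK^{99/128}$, and
$$|\operatorname{tr}\Theta|\le CMK^{1/32},\qquad\|\Theta\|_{\rm HS}\le C\sqrt M\,K^{-31/64},\qquad\|\Theta\|\le C/K.\tag{D.4}$$

In the Wishart model, let $Z_P$ and $Z_D$ be the corresponding rows of $Z$, and put $Q=(n^{-1}Z_PZ_P^T)^{1/2}$. Then $Y=n^{-1/2}Z_DZ_P^TQ^{-1}$ is standard Gaussian and independent of $Q$. On the range of $P$,
$$B=\sqrt t\,\Omega_DYQ\Omega_P .$$
In the Gaussian model this holds with $Q=1$. On the range of $P$, we thus have
$$t^{-1}P(B^TX_D^{-1}B-\sigma_K)P=\Omega_PQ(Y^T\Theta Y-\operatorname{tr}\Theta)Q\Omega_P+(\operatorname{tr}\Theta)(\Omega_PQ^2\Omega_P-1).$$
The moments of $\|Q\|$ are bounded. By (D.2) and (D.4), the first term has $L^q$ norm at most $C_qMK^{-25/256}$.

The second term occurs only in the Wishart model, and only if $J_{2K}\ne J_K$. In that case $K\le Cp\le Cn$. Hence $\|\Omega_P^2-1\|\le CK^{-1/4}$ and $\|Q^2-1\|_q\le C_q\sqrt{d/K}$. Altogether,
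$$t^{-1}\|P(B^TX_D^{-1}B-\sigma_K)P\|_q\le C_qM^{3/2}K^{-21/256}.\tag{D.5}$$

The three inequalities in (D.1) are equivalent to
$$\|G_{2K}\|\le\xi K^{17/32},\qquad|\operatorname{tr}\Theta|\le\xi^2K^{1/16},\qquad t^{-1}\|P(B^TX_D^{-1}B-\sigma_K)P\|\le\xi^2K^{-1/16}.$$
Let $\xi$ be the least number satisfying these for all $K$. Each of (D.3)–(D.5) has a power of $K$ to spare. Bounding the supremum over dyadic $K$ by a sum gives $\|\xi\|_q\le C_qM$. ∎

### D.2 One doubling step

**Lemma D.2.** *Suppose that $\varepsilon=\varepsilon_K\le1/16$ and $|x_l|\le K^{5/8}/2$. Then*
$$|\mu_l^{2K}+\sigma_K-\mu_l^K|\le21\varepsilon^2.\tag{D.6}$$
*If $\|y'\|\le1$ and $\|(S_{2K}-\mu_l^{2K})y'\|\le\eta\le1$, there is a vector $y$, supported in $J_K$, with $\|y\|\le1$ and*
$$\|y-y'\|\le C(\eta+\varepsilon),\qquad\|(S_K-\mu_l^K)y\|\le(1+3\varepsilon)\eta+41\varepsilon^2.\tag{D.7}$$

*Proof.* Write $\sigma=\sigma_K$. By (D.1), $\|S_{2K}-X_{2K}\|\le K^{5/8}/16$. For real $z$ with $|z|\le\frac9{16}K^{5/8}$, it follows that
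$$\|(D-z)^{-1}\|\le3/K,\qquad\|(D-z)^{-1}-X_D^{-1}\|\le3K^{-11/8}.$$
So $F(z)=B^T(D-z)^{-1}B-\sigma$ satisfies $\|F(z)\|\le4\varepsilon^2K^{1/8}$ and $\|PF(z)P\|\le4\varepsilon^2$.

Call $u\in\mathbb R^{J_K}$ *central* if $\|u\|\le1$ and $\|X_Au\|\le2K^{5/8}$. Such a vector has $\|(1-P)u\|\le2K^{-1/8}$. Hence, for central $u$ and $v$,
$$|u^TF(z)v|\le20\varepsilon^2.\tag{D.8}$$

*Eigenvalues.* Replace $B$ by $\tau B$ with $0\le\tau\le1$, and let $\mu(\tau)$ be the eigenvalue with label $l$. The new perturbation of $X_{2K}$ is a convex combination of the old one and its block-diagonal part, so its norm is still at most $K^{5/8}/16$. By Weyl's inequality, $|\mu(\tau)|\le\frac9{16}K^{5/8}$, and the same bound holds for $|\mu_l^K|$.

The eigenvalues of $D$ have modulus at least $15K/16$, and $D$ has as many negative eigenvalues as $X_D$. Therefore $\mu(0)=\mu_l^K$.

Let $(v,w)$ be a unit eigenvector for $\mu=\mu(\tau)$. The eigenvalue equation shows that $v$ is central and that $w=-\tau(D-\mu)^{-1}Bv$. In particular $\|w\|\le3\varepsilon K^{-7/16}$. The function $\mu$ is continuous and piecewise analytic, and for all but finitely many $\tau$,
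$$\mu'(\tau)=2w^TBv=-2\tau\big(\sigma\|v\|^2+v^TF(\mu)v\big).$$
Since $|\sigma|\,\|w\|^2\le\varepsilon^2$, (D.8) gives $|\mu'(\tau)+2\tau\sigma|\le42\tau\varepsilon^2$. Integration proves (D.6).

*Approximate eigenvectors.* Put $z=\mu_l^{2K}$, $y'=(v,w)$ and $(S_{2K}-z)y'=(f_1,f_2)$. Since $\eta\le1$, the vector $v$ is central. The second block row gives $w=(D-z)^{-1}(f_2-Bv)$, so $\|w\|\le3(\eta+\varepsilon)$. Substitution into the first row gives
$$(A-z-\sigma)v=F(z)v+f_1-B^T(D-z)^{-1}f_2 .$$
By (D.6), this implies
$$(A-\mu_l^K)v=F(z)v+f,\qquad\|f\|\le(1+3\varepsilon)\eta+21\varepsilon^2.\tag{D.9}$$

Let $\Pi$ be the spectral projection of $A$ onto $[-K^{5/8},K^{5/8}]$, and put $y=\Pi v$. Unit vectors in the range of $\Pi$ are central, so $\|\Pi F(z)v\|\le20\varepsilon^2$. Applying $\Pi$ to (D.9) gives the second bound in (D.7). Applying $1-\Pi$ gives
$$\|v-y\|\le\tfrac{16}7K^{-5/8}\big(4\varepsilon^2K^{1/8}+\|f\|\big)\le C(\eta+\varepsilon^2).$$
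Together with the bound on $w$, this proves the first. ∎

### D.3 Proof of Proposition A.1

The numbers $\varepsilon_K$ decrease geometrically, so summing (D.6) gives (i).

For (ii), start from an exact eigenvector of $S_L$, with residual $\eta_L=0$. Apply (D.7) at the scales $K'=L/2,L/4,\dots,K$. The successive residuals satisfy
$$\eta_{K'}\le41\exp\Big(3\sum_{K''\ge K'}\varepsilon_{K''}\Big)\sum_{K''\ge K'}\varepsilon_{K''}^2\le C\varepsilon_{K'}^2 .$$
For small $c_0$ they stay below $1$, as Lemma D.2 requires. The displacements sum to at most $C\varepsilon_K$, which proves (ii).

To prove (A.1), we may assume $\varepsilon_K^2\le c_0^2g_K$, since $\operatorname{dist}^2\le2$ in any case. Apply (ii) with $l=0$. The component of $y$ orthogonal to $v^K$ has norm at most $C\varepsilon_K^2/g_K$. Hence
$$\operatorname{dist}(v^K,v^L)\le C\big(\varepsilon_K+\varepsilon_K^2/g_K\big)\le C\varepsilon_K/\sqrt{g_K}.$$

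To prove (A.2), we may likewise assume $\varepsilon_1\le\min(1,s_1)/4$. Weyl's inequality gives $|\mu_0^1|\le\varepsilon_1$ and $g_1\ge\min(1,s_1)/2$. The eigenvalue equation gives $\|Xv^1\|\le2\varepsilon_1$, so $\operatorname{dist}(e_0,v^1)\le C\varepsilon_1/s_1$. Combining this with (A.1) for $K=1$ completes the proof. ∎
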